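# The Fundamental Limits of Imitating a Stochastic Linear Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tabular Markov decision process (MDP), a stochastic expert can be imitated from $N$ trajectories with expected suboptimality of order $1/N$, just as a deterministic expert can. With function approximation, the known guarantees for stochastic experts decay only as $1/\sqrt N$. We determine the minimax rate, up to logarithmic factors, when the expert is a linear softmax policy with $d$ parameters in an arbitrary unknown MDP of horizon $H$. Without interacting with the MDP, a learner can achieve suboptimality $\widetilde O(Hd/N)$ in expectation and $\widetilde O(Hd/N+H/\sqrt N)$ with high probability. Both rates are optimal. Thus the expert's randomness costs nothing in expectation, and only a dimension-free term in probability. Behavior cloning misses both the fast rate and the optimal dimension dependence in expectation: its suboptimality can be $\Omega(H\sqrt{d/N})$. The main step is an estimator whose finite-sample law is within negligible total variation of a Gaussian centered at the expert's parameter. It needs only $N\ge d\cdot\mathrm{polylog}$ trajectories and no assumption on the distribution of the features.

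## 1 Introduction

Imitation learning (IL) builds a policy from demonstrations of an expert $\pi^*$, without observing rewards. A policy $\pi$ has value
$$J(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^H \mathbf r_t(s_t,a_t)\Big],$$
and the learner's policy $\widehat\pi$ is judged by its *suboptimality* $J(\pi^*)-J(\widehat\pi)$.

Rajaraman et al. (2020) initiated the minimax study of this problem. They showed that in a tabular MDP, $N$ trajectories give expected suboptimality $\widetilde\Theta(|\mathcal S|H^2/N)$, whether or not the expert is deterministic. The stochastic case is surprising, because action probabilities can only be estimated at rate $1/\sqrt N$. Their learner avoids estimation: it replays an action demonstrated at the current state, which is an exact sample from the expert. They asked what happens beyond the tabular setting.

Outside that setting, states need not repeat, so there is nothing to replay. Foster, Block and Misra (2024) analyzed maximum likelihood, or log-loss behavior cloning (BC). For a class with $d$ parameters, their bound is
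$$\widetilde O\big(\sigma_*\sqrt{d/N}+Hd/N\big),\tag{1}$$
where $\sigma_*\le H$ measures the effect of the expert's randomness on its return. The second term is the rate for deterministic experts. They showed that a term $\sigma_*/\sqrt N$ is necessary with constant probability, and suggested that the $1/N$ rate in expectation is a peculiarity of tabular problems. This leaves a basic question:

**When the learner has to generalize across states, how much does the expert's randomness cost?**

We answer it for the standard parametric model of a stochastic expert, the linear softmax policy $\pi_{\theta,t}(a|s)\propto\exp\langle\theta,\phi_t(s,a)\rangle$ with $\theta\in\mathbb R^d$.

### 1.1 Main results

**Theorem (informal; formal version: Theorem 4.4).** *Given $N$ expert trajectories and no other access to the MDP, the algorithm* Mimic-Gauss *has suboptimality $\widetilde O(Hd/N)$ in expectation, and $\widetilde O(Hd/N+\sigma_*/\sqrt N)$ with high probability.*

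The dynamics and rewards are arbitrary. The bounds do not depend on the number of states or actions, and they depend only logarithmically on the norm of the parameter. Compared with (1), the slow term disappears in expectation and loses its factor $\sqrt d$ in probability. Reaching suboptimality $\varepsilon H$ with high probability therefore takes
$$\widetilde O\Big(\frac d\varepsilon+\frac1{\varepsilon^2}\Big)\quad\text{trajectories instead of}\quad \widetilde O\Big(\frac d{\varepsilon^2}\Big).$$

**Theorem (informal; formal versions: Theorems 5.1 and 5.2).** *Both rates are optimal up to logarithmic factors. Log-loss BC can have expected suboptimality $\Omega(H\sqrt{d/N})$.*

So a sharper analysis of BC cannot give our result.

| Suboptimality | Previous upper bound | Upper bound (Thm. 4.4) | Lower bound (Thm. 5.1) |
|---|---|---|---|
| In expectation | $H\sqrt{d/N}$ | $Hd/N$ | $Hd/N$ |
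| With high probability | $H\sqrt{d/N}$ | $Hd/N+H/\sqrt N$ | $Hd/N+H/\sqrt N$ |

*Table 1: Worst-case rates for $d\le N$, up to logarithmic factors.*

The upper bounds come from a result on parameter estimation.

**Theorem (informal; formal version: Theorem 4.3).** *If $N\ge d\cdot\mathrm{polylog}$, one can compute $(\widehat\theta,\Sigma)$ such that $\widehat\theta$ is conditionally $\mathcal N(\theta^*,\Sigma^{-1})$, up to negligible total variation. The matrix $\Sigma$ dominates the information in $N/\mathrm{polylog}$ trajectories, after a truncation that affects an $\widetilde O(d/N)$ fraction of them.*

The first-order effect of such an error on the value is a centered scalar Gaussian, whose variance does not involve $d$. The remaining effect has order $Hd/N$.

To construct the estimator, we let the demonstrations drive a Markov chain on $\mathbb R^d$. The chain does not know $\theta^*$, but it maps Gaussians centered at $\theta^*$ to Gaussians centered at $\theta^*$. We show that it forgets its initialization after polylogarithmically many rounds, in any dimension.

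## 2 Related Work

**Imitation learning.** Ross and Bagnell (2010) studied error compounding through reductions to supervised learning. Rajaraman et al. (2020, 2021a) developed the tabular minimax theory, and Rajaraman et al. (2021b) obtained $1/N$ rates for *deterministic* linear experts. The closest work on stochastic experts is Foster, Block and Misra (2024). Recent fast rates for inverse reinforcement learning and adversarial IL (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026) concern regularized formulations, whereas we bound the unregularized value gap. Rohatgi et al. (2025) and Jiang et al. (2026) study misspecified autoregressive models. We assume that the model is correct.

**Estimation in high dimension.** Classical normal approximations for maximum likelihood require $N$ to exceed $d$ by a polynomial factor (Portnoy, 1988). Sur and Candès (2019) describe the bias of logistic regression in the proportional regime, for Gaussian covariates. Adaptive data collection is a further source of bias (Deshpande et al., 2018), and it is present within every trajectory.

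**Techniques.** Our pairwise comparisons are a form of noise-contrastive estimation (Gutmann and Hyvärinen, 2010). Conditioning on a sufficient statistic is the principle behind exact tests (Diaconis and Sturmfels, 1998). Our exchange step is a Barker (1965) move with an auxiliary reservoir, in the spirit of Creutz (1983). Transformations of Bernoulli data into Gaussian data also appear in average-case reductions (Ma and Wu, 2015). The proof of Lemma 4.1 uses the progressive mixture of Yang and Barron (1999), monotonicity of entropy increments of sums (Kaimanovich and Vershik, 1983), and an integration argument modeled on the area theorem of coding theory. The use of conditional variance to bound entropy loss follows Miclo (1997).

## 3 Preliminaries

The MDP has a countable state space, a finite action space, horizon $H$, and rewards $\mathbf r_t(s,a)\in[0,1]$. Its initial distribution, transitions and rewards are unknown. The expert is $\pi^*=\pi_{\theta^*}$, where
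$$\pi_{\theta,t}(a|s)\propto\exp\langle\theta,\phi_t(s,a)\rangle,\qquad \|\phi_t(s,a)\|_2\le1,\qquad\|\theta^*\|_2\le R.$$
The learner knows $\phi$ and $R\ge1$, and receives $N$ independent expert trajectories. It may output a randomized, history-dependent policy. This is the *no-interaction setting*. A model with $d_0$ separate parameters at each step is the special case $d=Hd_0$.

Let $Q_t,V_t$ be the expert's value functions, and put
$$\sigma_*^2=\sum_{t=1}^H\mathbb E_{\pi^*}\big[(Q_t(s_t,a_t)-V_t(s_t))^2\big].$$
This is at most the variance of the expert's return.

Fix $\delta\in(0,1/2]$ and let $L=\lceil C_0\log(2NHRd/\delta)\rceil$. A quantity is *negligible* if it is at most $(2NHRd)^Ce^{-L/C}$ for an absolute constant $C$ independent of $C_0$. We take the absolute constant $C_0$ large enough that the accumulated negligible errors are at most $\delta/(4N)$. We assume that $N$ exceeds a large constant multiple of $L^{18}d$, since otherwise our suboptimality bounds are trivial. The symbol $\lesssim$ hides absolute constants, and $\ell(z)=1/(1+e^{-z})$.

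**Splitting Gaussians.** For $A\succeq0$, write $\gamma_A=\mathcal N(A\theta^*,A)$. Independent variables with laws $\gamma_{A_i}$ have a sum with law $\gamma_{\sum A_i}$, and this sum is sufficient for $\theta^*$. We can therefore *split* a vector by sampling the summands from their conditional law given the sum, without knowing $\theta^*$. Splitting and keeping one summand is called *thinning*. We represent a summand with matrix $cxx^\top$ as $\zeta x$, where $\zeta\sim\mathcal N(c\langle\theta^*,x\rangle,c)$.

**Contraction.** A channel $M$ is *$\lambda$-contracting at $p$* if $\mathrm{KL}(\nu M\|pM)\le\lambda\,\mathrm{KL}(\nu\|p)$ for every law $\nu$. We use two standard facts.

- Thinning from $A$ to $A/2$ is $\frac12$-contracting at $\gamma_A$. This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry, Gentil and Ledoux, 2014, Chapter 5).
- A product of $\lambda$-contracting channels $X_i\to Y_i$ is $\lambda$-contracting at the product law. Indeed, the chain rule and convexity bound the output divergence by the sum of the conditional divergences of $Y_i$ given $X_{<i}$. Each is at most $\lambda$ times that of $X_i$ given $X_{<i}$.

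## 4 No-interaction setting

### 4.1 From trajectories to comparisons

Let $\mu$ be a known policy with full support, possibly history-dependent, called the *proposal*. At step $t$ of a demonstration, draw $a_t'\sim\mu_t$ and a fair bit $y_t$, independently of the expert's action $a_t$. Set $\alpha_{y_t}=a_t$ and $\alpha_{1-y_t}=a_t'$, and define
$$x_t=\phi_t(s_t,\alpha_1)-\phi_t(s_t,\alpha_0),\qquad o_t=\log\frac{\mu_t(\alpha_1)}{\mu_t(\alpha_0)}.$$
We call $(x_t,o_t)$ a *comparison* and $y_t$ its *label*. By Bayes' rule, given the earlier labeled comparisons and $(x_t,o_t)$,
$$y_t\sim\mathrm{Ber}(\ell(z_t)),\qquad z_t=\langle\theta^*,x_t\rangle-o_t.\tag{2}$$
Later comparisons may depend arbitrarily on this label.

A *filter* reads the comparisons of a trajectory in order. Before seeing each label, it either keeps the comparison or stops and discards the rest. Its *loss* is the probability that it stops on an expert trajectory.

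A label with large $|z_t|$ is nearly deterministic and cannot make our chain mix. The first lemma removes such labels, even though $z_t$ is unknown.

**Lemma 4.1 (Certification).** *From $O(L^2n)$ trajectories, where $2\le n\le N$, one can construct a proposal and a filter such that, except with negligible probability:*

1. *the filter has loss $O(dL/n)$;*
2. *on a fresh trajectory, the probability that it keeps a comparison with $|z_t|>4$ is negligible.*

*Proof sketch.* For a group of independent labels, the rounded statistic $\sum y_ix_i$ has entropy $O(dL)$. Hence its law is insensitive to translation by all but $O(dL)$ of the vectors $x_i$. Insensitivity in direction $x$ yields a test for the corresponding $z$ that does not involve the other parameters. To avoid a factor $H$, we read the trajectories at different speeds, pausing each one until its current comparison can be tested. See Appendix B.1. ∎

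### 4.2 A Gaussian estimate of the expert's parameter

The basic operation acts on a scalar $\zeta$ and a label $y$. It has parameters $b\ge1$, $c\ge4$ and $0<\omega\le c^{-3}$. Put $m=\lceil4bc\rceil$ and $h(u)=e^{-u^2/(2c)}$.

> **Refresh$(\zeta,y)$.**
>
> 1. *Reset.* If $\zeta\notin[-m,m)$, replace it by a uniform point of $[0,1)$.
> 2. With probability $\omega$, *smooth*: set $c'=c-1$ and $\zeta'=(1-1/c)\zeta+\mathcal N(0,1-1/c)$.
> 3. Otherwise, *exchange*: draw $y'\in\{0,1\}$ with probability proportional to $h(\zeta+y-y')$, and set $c'=c$ and $\zeta'=\zeta+y-y'$.
> 4. Return $(c',\zeta')$.

**Lemma 4.2 (Refresh).** *Let $|z|\le b$ and $p_z=\mathcal N(cz,c)$. There is a constant $1\le C_b\le e^{O(b)}$ such that:*

*(a) The reset maps $p_z$ to a law that is pointwise at most $(1+e^{-c})p_z$.*

*(b) Suppose $\zeta\sim p_z$ and $y\sim\mathrm{Ber}(\ell(z))$ are independent, and the reset is omitted. Then $\zeta'\sim\mathcal N(c'z,c')$ given $c'$.*

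*(c) For each fixed $y$, the channel $\zeta\mapsto(c',\zeta')$ is $(1-\omega/C_b)$-contracting at $p_z$.*

The operation loses a fraction $\omega/c$ of the precision on average, but removes a fraction $\omega/C_b$ of the divergence. With $c\asymp L$, we can make the divergence negligible while retaining half of the precision.

Take $b=4$ and set
$$c_1=40C_bL,\quad\omega=c_1^{-3},\quad\eta=\frac{\omega}{c_1},\quad\kappa=\frac{\eta^2}{3c_1L},\quad K=\Big\lceil\frac{C_bL}\omega\Big\rceil,\quad c_{k+1}=(1-9\eta)(c_k-\omega).$$
Since $c_{k+1}\ge c_k-10\omega$, we have $c_k\ge c_1/2$ for $k\le K+1$. Let $n=\lfloor N/(CK)\rfloor$, with $C$ large enough that the algorithm below uses at most $N$ trajectories. Thus $K\asymp L^4$, $\kappa\asymp L^{-10}$ and $n\asymp N/L^4$.

To *cap* a filter by $\Sigma\succ0$ means to make it also stop at the first $t$ for which $\sum_{j\le t}x_j^\top\Sigma^{-1}x_j>\kappa$.

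> **Algorithm 1: Mimic-Gauss**
>
> 1. Obtain $\mu$ and a filter $F_0$ from Lemma 4.1. Set $\Sigma_1=8c_1nH\,I$ and draw $U_1\sim\mathcal N(0,\Sigma_1)$.
> 2. For $k=1,\dots,K$:
>    - (i) Let $F_k$ be $F_{k-1}$ capped by $\Sigma_k$.
>    - (ii) Let $\widehat A$ be the sum of $xx^\top$ over the comparisons kept by $F_k$ in $n$ fresh trajectories. Set $\Sigma_{k+1}=(c_k-\omega)\widehat A+2\eta\Sigma_k$.
>    - (iii) Let $(x_i,o_i,y_i)$ be the labeled comparisons kept in another $n$ fresh trajectories, and let $A=\sum_i x_ix_i^\top$. Split $U_k=\sum_i\zeta_ix_i+W$, with matrices $c_kx_ix_i^\top$ and $\Sigma_k-c_kA$.
>    - (iv) With $c=c_k$, compute $(c_i',\zeta_i')=\mathrm{Refresh}(\zeta_i-c_ko_i,\,y_i)$. Let $A'=\sum_ic_i'x_ix_i^\top$.
>    - (v) Thin $W$ to half its matrix, and then to a vector $W'$ with matrix $\Sigma_{k+1}-A'$. Set $U_{k+1}=W'+\sum_i(\zeta_i'+c_i'o_i)x_i$. If a required splitting is infeasible, set $U_{k+1}=0$.
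> 3. Set $\Sigma=\Sigma_{K+1}$ and $\widehat\theta=\Sigma^{-1}U_{K+1}$. Let $F=F_{K+1}$ be $F_K$ capped by $\Sigma$.

We call the randomness used in Lemma 4.1 and in the steps (ii) the *preparatory data*. It determines $\mu$ and all the $F_k$ and $\Sigma_k$.

**Theorem 4.3 (Gaussian estimate).** *Except with negligible probability over the preparatory data:*

*(a) $F$ has loss $O(L^{18}d/N)$.*

*(b) Every comparison kept by $F$ satisfies $x^\top\Sigma^{-1}x\le1/L$. For a fresh expert trajectory,*
$$\mathbb E\sum_{t\text{ kept}}x_tx_t^\top\preceq\tau\Sigma,\qquad\tau=O(L^3/N).$$

*(c) Given the preparatory data, the law of $\widehat\theta$ is within negligible total variation of $\mathcal N(\theta^*,\Sigma^{-1})$.*

*Proof sketch.* Suppose $U_k\sim\gamma_{\Sigma_k}$. The centered terms in step (v) are then, up to negligible error, increments of a Gaussian martingale. Adding $W'$ makes their total conditional covariance equal to the predetermined matrix $\Sigma_{k+1}$. So the sum is Gaussian, even though the comparisons depend on earlier labels. If $U_k$ has another law, we condition on the demonstrations. The update is then a product of contracting channels. See Appendix A.1. ∎

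### 4.3 The learner's policy

The policy $\widehat\pi$ runs $F$ on its own trajectory. At step $t$ it first draws $a_t'$ and $y_t$ as in Section 4.1. It then computes the set $G_t$ of actions for which $F$ would keep the resulting comparison, and **plays $\pi_{\widehat\theta,t}(\cdot|s_t)$ conditioned on $G_t$**. If $G_t$ is empty, it acts arbitrarily.

**Theorem 4.4 (Upper bound).** *For every MDP and every linear softmax expert:*

*(a) The expected suboptimality satisfies*
$$\big|J(\pi^*)-\mathbb EJ(\widehat\pi)\big|\lesssim L^{18}\,\frac{Hd}N.$$

*(b) With probability at least $1-\delta$,*
$$\big|J(\pi^*)-J(\widehat\pi)\big|\lesssim L^{18}\,\frac{Hd}N+\sigma_*\sqrt{\frac{L^3\log(2/\delta)}N}.$$

**Remark 4.1.** In part (b), the reward is unknown and arbitrary, but fixed before the data are drawn. This is the usual IL model. A reward chosen after seeing $\widehat\pi$ would measure total variation error, for which the rate $\sqrt{d/N}$ cannot be improved.

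**Remark 4.2.** Only Lemma 4.1 is computationally expensive. Suppose a bound $|\langle\theta^*,\phi_t(s,a)\rangle|\le B$ is known, with $B\ge1$. Then we can replace that lemma by the uniform proposal and the filter that keeps everything, taking $b=2B$. The resulting algorithm uses polynomially many arithmetic and sampling operations. The same proof gives Theorem 4.4 with constants $e^{O(B)}$.

## 5 Lower bounds

**Theorem 5.1 (All learners).** *Let $d\le N$ and $R\ge\sqrt d$. The following hold for every learner, even if it knows the transitions.*

*(a) There is an instance with expected suboptimality $\gtrsim Hd/N$. There is also an instance on which the suboptimality is $\gtrsim Hd/N$ with probability at least $1/20$.*

*(b) For every $\sigma\in(0,H]$ and $\delta\le1/20$, there is an instance with $\sigma_*\le\sigma$ on which, with probability at least $\delta$, the suboptimality is $\gtrsim\sigma\min\{1,\sqrt{\log(1/\delta)/N}\}$.*

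*Part (a) also holds if the learner instead interacts for $N$ episodes and is told the expert's action distribution at each visited state.*

In particular, neither known transitions nor expert queries improve the worst-case expected suboptimality by more than logarithmic factors.

**Theorem 5.2 (Behavior cloning).** *If $N/d$ exceeds an absolute constant, there is an instance with two actions and $R=3\sqrt d\log N$ on which unconstrained maximum likelihood has expected suboptimality $\gtrsim H\sqrt{d/N}$.*

In this instance, one rare observation prevents a coordinate from being underestimated but allows it to be overestimated. The resulting bias affects the common states.

## 6 Conclusion

The $1/N$ rate for stochastic experts extends from tabular policies to linear softmax policies in arbitrary MDPs. With high probability, the only additional cost is a dimension-free fluctuation.

Several questions remain. Our logarithmic exponents are large, our policy uses memory, and our polynomial-time version pays exponentially in the range of the logits. The proof also relies on exact realizability. Finally, a tabular policy has about $|\mathcal S||\mathcal A|H$ parameters, so our theorem does not recover the action-independent tabular bound. A complexity measure that explains both results would be of interest.

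## Appendix A: Proofs of the theorems

The proofs of Lemmas 4.1 and 4.2 are deferred to Appendix B.

### A.1 The Gaussian estimate (Theorem 4.3)

Condition on the success of Lemma 4.1. Let $\bar A_k$ be the expected sum of $xx^\top$ over the comparisons kept by $F_k$ in $n$ trajectories. Then $\bar A_k\preceq\bar A_{k-1}$.

We use the following case of the matrix Bernstein inequality (Tropp, 2012). If independent matrices satisfy $0\preceq X_j\preceq uI$ and $\sum_j\mathbb EX_j\preceq I$, then for $\eta\le1$,
$$\Pr\Big[\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|>\eta\Big]\le2d\,e^{-\eta^2/(3u)}.\tag{3}$$

**Parts (a) and (b).** We show inductively that, except with negligible probability,
$$c_k\bar A_{k-1}\preceq(1-9\eta)\Sigma_k.\tag{4}$$
This holds for $k=1$ because $\bar A_0\preceq4nH\,I$.

Assume (4) for $k$. After conjugation by $\Sigma_k^{-1/2}$, each trajectory contributes a matrix of norm at most $c_1\kappa$ to $(c_k-\omega)\widehat A$. By (3), except with probability $2de^{-L}$,
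$$-\eta\Sigma_k\preceq(c_k-\omega)(\widehat A-\bar A_k)\preceq\eta\Sigma_k.\tag{5}$$
Hence $\Sigma_{k+1}\succeq(c_k-\omega)\bar A_k$, which gives (4) for $k+1$.

By Markov's inequality and (4), the $k$th cap increases the loss by at most
$$\frac{\operatorname{tr}(\Sigma_k^{-1}\bar A_{k-1})}{n\kappa}\le\frac d{n\kappa}.$$
The total loss is thus $O(dL/n+Kd/(n\kappa))=O(L^{18}d/N)$. Part (b) follows from the last cap and (4), with $\tau=1/(nc_{K+1})$.

**Part (c).** Fix preparatory data satisfying (4) and (5) in every round. The remaining batches are independent of each other and of $U_1$.

*Step 1: an idealized round.* The matrices $c_kA$ and $A'$ have means $c_k\bar A_k$ and $(c_k-\omega)\bar A_k$. Applying (3) to both shows that, except with negligible probability,
$$c_kA\preceq(1-8\eta)\Sigma_k,\qquad 0\preceq\Sigma_{k+1}-A'\preceq4\eta\Sigma_k\preceq\tfrac12(\Sigma_k-c_kA).\tag{6}$$
By Lemma 4.1, except with negligible probability, all kept comparisons also have $|z_i|\le b$.

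For the analysis, we modify the round so that it is always well defined. The modified round may use $\theta^*$. It reads the batch one trajectory after another and makes three changes.

- It ends the list of comparisons just before one would violate $|z_i|\le b$ or $c_kA\preceq(1-8\eta)\Sigma_k$.
- In step (v), it stops adding terms just before the running sum of $c_i'x_ix_i^\top$ would cease to be $\preceq\Sigma_{k+1}$. Let $A'$ now denote the stopped sum.
- If the final thinning is infeasible, it draws $W'$ afresh from $\gamma_{\Sigma_{k+1}-A'}$.

On the two events above, the modified and actual rounds agree. It therefore suffices to analyze the modified channel $M_k:U_k\mapsto U_{k+1}$.

*Step 2: invariance.* Suppose $U_k\sim\gamma_{\Sigma_k}$, and first omit all resets. Given the batch, the variables $\zeta_i-c_k\langle\theta^*,x_i\rangle$ are independent $\mathcal N(0,c_k)$. We may thus generate them from an i.i.d. sequence independent of the batch.

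Reveal $(x_i,o_i,c_i')$, then $(y_i,\zeta_i,\zeta_i')$, in order of $i$. Whether term $i$ is added is decided before the second triple is revealed. At that point, by (2), the inputs $\zeta_i-c_ko_i$ and $y_i$ are independent with the laws in Lemma 4.2(b). So the added term $(\zeta_i'+c_i'o_i)x_i$ has conditional law $\gamma_{c_i'x_ix_i^\top}$. Given all these variables, $W'$ has law $\gamma_{\Sigma_{k+1}-A'}$.

The terms are conditionally Gaussian, and their matrices sum to the fixed matrix $\Sigma_{k+1}$. Successive conditioning gives
$$\mathbb E\exp\big(\mathrm i\langle v,U_{k+1}-\Sigma_{k+1}\theta^*\rangle+\tfrac12v^\top\Sigma_{k+1}v\big)=1\quad\text{for every }v.$$
Thus $U_{k+1}\sim\gamma_{\Sigma_{k+1}}$.

Now restore the resets. Given the batch, Lemma 4.2(a) shows that they increase the joint density of the scalar inputs by a factor of at most $(1+e^{-c_k})^{nH}$. Since $c_k\ge L$,
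$$\gamma_{\Sigma_k}M_k\le\exp(nHe^{-L})\,\gamma_{\Sigma_{k+1}}\quad\text{as measures.}\tag{7}$$

*Step 3: contraction.* Fix the whole batch, including its labels. Splitting maps $\gamma_{\Sigma_k}$ to a product law. The calls to Refresh and the halving of $W$ form a product channel. By Lemma 4.2(c) and Section 3, this channel is $(1-\omega/C_b)$-contracting at that product law. The rest of the round is post-processing.

The batch is independent of $U_k$. By joint convexity of KL divergence, the same contraction therefore holds after averaging over it. Writing $D_k=\mathrm{KL}(\mathrm{Law}(U_k)\|\gamma_{\Sigma_k})$ and using (7), we obtain
$$D_{k+1}\le(1-\omega/C_b)D_k+nHe^{-L}.$$
Initially $D_1=\frac12\theta^{*\top}\Sigma_1\theta^*\le4c_1nHR^2$. Consequently
$$D_{K+1}\le e^{-L}(4c_1nHR^2+KnH),$$
which is negligible. Pinsker's inequality completes the proof. ∎

### A.2 The suboptimality of Mimic-Gauss (Theorem 4.4)

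Fix preparatory data as in Theorem 4.3, and let $p$ be the loss of $F$. Up to negligible total variation, we may take $\xi=\widehat\theta-\theta^*$ to be $\mathcal N(0,\Sigma^{-1})$.

Include the auxiliary variables $(a_t',y_t)$ in every trajectory, drawing them before $a_t$. Write $\mathbb E_*$ for expectation over an expert trajectory. Step $t$ is kept exactly when $a_t\in G_t$, and $G_t$ is empty once the filter has stopped. For nonempty $G_t$, let $\mathbb E_{G_t}$ average over $a\sim\pi_t^*(\cdot|s_t)$ conditioned on $G_t$. Define
$$\psi_t(a)=\phi_t(s_t,a)-\mathbb E_{G_t}\phi_t(s_t,\cdot),\qquad S=\sum_{t\text{ kept}}\psi_t(a_t).$$
The sum $S$ is a centered martingale. Covariance is dominated by the second moment about any fixed point, in particular about $\phi_t(s_t,a_t')$. Theorem 4.3(b) therefore gives
$$\mathbb E_*SS^\top\preceq\tau\Sigma.\tag{8}$$

**An intermediate policy.** Let $\pi^\xi$ agree with $\pi^*$ outside $G_t$, and distribute the remaining probability within $G_t$ in proportion to $\pi_{\widehat\theta}$. Its trajectory likelihood ratio with respect to the expert is
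$$Z=\exp(\langle\xi,S\rangle-\Gamma),\qquad\Gamma=\sum_{t\text{ kept}}\log\mathbb E_{G_t}e^{\langle\xi,\psi_t(a)\rangle}\ge0.$$
The variable $Z-1-\langle\xi,S\rangle$ has mean zero and is at least $-\Gamma$. Hence
$$\mathbb E_*|Z-1-\langle\xi,S\rangle|\le2k(\xi),\qquad\text{where }k(\xi)=\mathbb E_*\Gamma.\tag{9}$$

The policies $\pi^\xi$ and $\widehat\pi$ can be coupled to agree until the filter stops under $\pi^\xi$. By (8), (9) and Cauchy–Schwarz, this happens with probability
$$\mathbb E_*[Z\mathbf 1_{\mathrm{stop}}]\le p+\sqrt{p\,\tau\,\xi^\top\Sigma\xi}+2k(\xi)\le2p+\tau\,\xi^\top\Sigma\xi+2k(\xi).$$
Let $Y$ be the return and $v=\mathbb E_*[YS]$. Since $0\le Y\le H$, combining the last bound with (9) yields
$$\big|J(\widehat\pi)-J(\pi^*)-\langle v,\xi\rangle\big|\le H\big(2p+\tau\,\xi^\top\Sigma\xi+4k(\xi)\big).\tag{10}$$

**The linear term.** The centered return is the sum of the advantages $Q_t-V_t$ and of martingale differences arising from the initial state and the transitions. The latter are orthogonal to $S$. Thus, for every $w$,
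$$|\langle v,w\rangle|\le\sigma_*\big(\mathbb E_*\langle w,S\rangle^2\big)^{1/2}\le\sigma_*\sqrt{\tau\,w^\top\Sigma w}.$$
It follows that $\langle v,\xi\rangle$ is a centered Gaussian of variance at most $\tau\sigma_*^2$.

**The remainder.** Let $\|\cdot\|_q$ denote the $q$th moment norm over $\xi$. For $a\in G_t$, the variable $u=\langle\xi,\psi_t(a)\rangle$ is centered Gaussian with variance at most $4/L$, by Theorem 4.3(b). Therefore
$$\|u^2e^{|u|}\|_L\le\|u\|_{4L}^2\,\|e^{|u|}\|_{2L}\lesssim L\operatorname{Var}(u).$$
Also $\log\mathbb E_{G_t}e^u\le\mathbb E_{G_t}[u^2e^{|u|}]$, because $\mathbb E_{G_t}u=0$. Minkowski's inequality and (8) give
$$\|k(\xi)\|_L\lesssim L\operatorname{tr}(\Sigma^{-1}\mathbb E_*SS^\top)\le L\tau d.$$
Finally, $\|\xi^\top\Sigma\xi\|_L\lesssim Ld$.

The right side of (10) is thus $O(H(p+L\tau d))=O(L^{18}Hd/N)$ in expectation. By Markov's inequality, the same bound holds with probability $1-e^{-L}$. Taking expectations in (10) proves (a), and the Gaussian tail bound proves (b). ∎

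### A.3 Lower bounds (Theorems 5.1 and 5.2)

All instances have actions $\{0,1\}$. The first action leads to an absorbing state that records the initial state and that action. All features after the first step are zero. We can thus assign any return in $[0,H]$ to each initial state-action pair. Unspecified initial mass goes to a state with zero features and zero return. Write $e_j$ for the standard basis vectors.

**Theorem 5.1(a).** Give each state $j\in[d]$ initial probability $1/(4N)$ and features $ae_j$. Draw $\theta^*$ uniformly from $\{-1,1\}^d$. The return at $j$ is $H$ for the expert's more likely action and zero for the other.

The expert chooses the rewarded action with probability $\ell(1)>0.73$. State $j$ appears in the $N$ episodes with probability at most $1/4$. Otherwise the learner has no information about $\theta_j^*$. It therefore chooses the rewarded action with probability at most $5/8$.

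Put $M=Hd/(4N)$. The suboptimality is always at most $M$ and has mean at least $M/10$. So it is at least $M/20$ with probability at least $1/20$. Averaging over $\theta^*$ gives the required instances.

**Theorem 5.1(b).** Use one initial state with features $ae_1$, and let $\theta^*=\pm ue_1$, where $u=\min\{1,\sqrt{\log(1/(4\delta))/N}\}$. The expert's more likely action has return $\sigma$, and the other has return zero.

The KL divergence between the two laws of the data is $Nu\tanh(u/2)\le Nu^2/2$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least $\frac14e^{-Nu^2/2}\ge\delta$. Apply this to the test that asks whether the learner plays action $1$ with probability above $1/2$. When this test errs, the suboptimality is at least $\sigma(\ell(u)-1/2)\gtrsim\sigma u$. ∎

**Theorem 5.2.** For each $j\in[d]$, use two initial states:

- a *common* state with probability $1/(2d)$ and features $ae_j/N$;
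- a *rare* state with probability $1/N$ and features $ae_j$.

Let $\theta_j^*=3\log N$. The return is $H$ for action $0$ at a common state, and zero otherwise. The likelihood separates over coordinates, and we allow infinite maximizers.

At a common state, the expert plays $1$ with probability $p^*\in[\frac12,\frac12+\frac{\log N}N]$. Let $n_j$ and $k_j$ count visits to the $j$th common and rare states. Let $f_j$ be the frequency of action $1$ at the former. Except with probability $N^{-2}$, every action observed at a rare state is $1$. In that case, the derivative of the log-likelihood in coordinate $j$ is
$$\frac{n_j}N\big(f_j-\ell(\theta_j/N)\big)+k_j\big(1-\ell(\theta_j)\big).$$

If $n_j\ge1$, the fitted probability $\widehat p_j=\ell(\widehat\theta_j/N)$ is therefore at least $f_j$. If also $k_j\ge1$, the derivative at zero is nonnegative, so $\widehat p_j\ge\max\{f_j,1/2\}$.

Given the counts, with $n_j\ge1$, the frequency $f_j$ has mean $p^*$ and $\mathbb E(p^*-f_j)_+\gtrsim n_j^{-1/2}$. The event $\{k_j\ge1,\ 1\le n_j\le4N/d\}$ has probability at least $0.4$. Thus, for an absolute constant $c>0$,
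$$\mathbb E\widehat p_j-p^*\ge c\sqrt{d/N}-\frac{\log N}N-e^{-N/(2d)}-N^{-2}\gtrsim\sqrt{d/N}.$$
The expected suboptimality is $\frac H{2d}\sum_j(\mathbb E\widehat p_j-p^*)$, which proves the claim. ∎

## Appendix B: Proofs of the lemmas

### B.1 Proof of Lemma 4.1

Call a comparison *balanced* if $|z|\le1$, and *unbalanced* otherwise.

**Step 1: a proposal with few unbalanced comparisons.** Put the uniform prior on a $1/(NH)$-net of the ball of radius $R$. The logarithm of its size is $O(dL)$. Take $n$ trajectories. Let $\mu^{(i)}$ be the posterior predictive policy after the first $i-1$ of them, which continues to update along its current trajectory.

The map $\theta\mapsto\log\pi_{\theta,t}(a|s)$ is $2$-Lipschitz. Comparing the Bayes mixture with the net point nearest to $\theta^*$, the chain rule gives
$$\sum_{i=1}^n\mathbb E\,\mathrm{KL}(\mathbb P_{\pi^*}\|\mathbb P_{\mu^{(i)}})\lesssim dL,$$
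where $\mathbb P_\pi$ denotes the trajectory law. Take $\mu=\mu^{(i)}$ for a uniformly random $i$.

An unbalanced comparison requires $|\log(\pi_t^*/\mu_t)|>1/2$ at $a_t$ or at $a_t'$. At such an action, $(\sqrt{\pi_t^*}-\sqrt{\mu_t})^2\gtrsim\pi_t^*+\mu_t$. The conditional probability of an unbalanced comparison is therefore $O(\mathrm{KL}(\pi_t^*\|\mu_t))$.

Let $\beta$ be the expected number of unbalanced comparisons in a trajectory, given $\mu$. By Markov's inequality, $\beta\lesssim dL/n$ with probability at least $1/2$. We fix $\mu$ until Step 5.

**Step 2: cores.** Round each $x$ to the nearest point $\tilde x$ of the grid with spacing $1/(100nR\sqrt d)$. Then $\tilde z=\langle\theta^*,\tilde x\rangle-o$ satisfies $|\tilde z-z|\le1/(100n)$.

Consider a list of at most $n$ comparisons with *rates* $p_i\in[0,1]$. Let $I$ contain each index $i$ independently with probability $p_i$, and let $\epsilon_i\in\{0,1\}$ be independent fair bits. Define the conditional Shannon entropy
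$$\Phi(p)=\mathsf H\Big(\sum_{i\in I}\epsilon_i\tilde x_i\ \Big|\ I\Big).$$
Counting grid points gives $0\le\Phi\le D$ for some $D=O(dL)$. The function $\Phi$ is multilinear. Its partial derivatives, which we call *gains*, are the mutual informations
$$g_i(p)=\mathsf I\big(\epsilon_i\,;\,Y_i+\epsilon_i\tilde x_i\mid I\big)\in[0,\log2],\qquad Y_i=\sum_{j\in I\setminus\{i\}}\epsilon_j\tilde x_j.$$
By data processing, gains are nonincreasing in the rates. Pinsker's inequality gives
$$\mathbb E_I\,\mathrm{TV}(Y_i,\,Y_i+\tilde x_i)\le\sqrt{2g_i(p)}.\tag{11}$$

Start with all rates equal to $1/4$. Repeatedly delete all comparisons whose gain exceeds $1/16$, by setting their rates to zero. Call what remains the *core*. Each deletion lowers $\Phi$ by more than $1/64$, so at most $64D$ comparisons are deleted. The core depends on neither $\theta^*$ nor the labels of these comparisons.

Call a member of the core *supported* if it is balanced and its gain is at most $1/8$ when the balanced members have rate $1/2$ and all others have rate zero.

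*Claim. If the core has $k$ unbalanced members, at most $13k$ of its members are unsupported.*

Give the balanced members rate $u$. Let $\Phi_0(u)$ and $\Phi_1(u)$ be the entropies when the unbalanced members have rates $0$ and $1/4$, respectively. Then
$$0\le\Phi_1-\Phi_0\le(k\log2)/4.$$
The derivative of $\Phi_0-\Phi_1$ is a sum of nonnegative differences of gains, one for each balanced member. For $u\in[1/4,1/2]$, an unsupported balanced member contributes at least $1/8-1/16$, by monotonicity. Integrating over this interval shows that there are at most $16k\log2<12k$ such members. This proves the claim.

**Step 3: a schedule for reading trajectories.** Take $n$ independent trajectories, with a pointer at the first comparison of each. In each round, compute the core of the current comparisons of the unfinished trajectories. Reveal the labels in the core and advance those pointers. End when the core is empty.

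By (2), the labels revealed in a round are independent given the earlier rounds and the current comparisons. At the end, at most $64D$ trajectories are unfinished.

Call a trajectory *successful* if each of its comparisons enters a core and is supported there. By the claim, the expected number of unsuccessful trajectories is at most $64D+13n\beta$. The schedule is symmetric, so the first trajectory is unsuccessful with probability at most $64D/n+13\beta$.

Call a trajectory *typical* if, when placed first, it succeeds with probability at least $1/2$ over the other $n-1$. By Markov's inequality,
$$\Pr[\text{a trajectory is not typical}]\le128D/n+26\beta.\tag{12}$$

**Step 4: testing a comparison.** Fix a prefix ending in an unlabeled comparison $(x,o)$. Run the schedule with this prefix and $n-1$ fresh trajectories, until $(x,o)$ enters a core. This requires no continuation of the prefix. If it never enters a core, put $r_+=r_-=0$.

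Otherwise, let $T=\sum_jy_j\tilde x_j$, summed over the other members of that core. Define
$$w(u)=\sum_{y':\ \sum_jy_j'\tilde x_j=u}\exp\Big(-\sum_jo_jy_j'\Big),\qquad r_\pm=\min\Big\{1,\ e^{\pm o}\,\frac{w(T\pm\tilde x)}{w(T)}\Big\}.$$
These statistics do not involve $\theta^*$.

Condition on everything revealed before this round's labels. Replacing each $z_j$ by $\tilde z_j$ changes the law of those labels by at most $1/400$ in total variation. After this replacement, $T$ has law $q(u)\propto w(u)e^{\langle\theta^*,u\rangle}$, and
$$\mathbb E_qr_\pm=\sum_u\min\big\{q(u),\ e^{\mp\tilde z}q(u\pm\tilde x)\big\}.\tag{13}$$

Suppose $|z|>4$. For the sign matching that of $z$, equation (13) gives
$$\mathbb Er_\pm\le e^{-3.99}+1/400<0.021.$$
This also holds without conditioning on the round.

Suppose instead that $(x,o)$ is supported. Each balanced label has parameter $\ell(\tilde z_j)\in[1/4,3/4]$, so it is an equal mixture of a fair bit and another Bernoulli variable. Thus $T$ is the sum appearing in the definition of support, plus a conditionally independent vector. By (11), $\mathrm{TV}(T,T+\tilde x)\le1/2$ under $q$. Both conditional means of $r_\pm$ are therefore at least $e^{-1.01}/2-1/400>0.179$. It follows that, for every prefix of a typical trajectory, both unconditional means exceed $0.089$.

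Store $CL$ independent batches of $n-1$ trajectories, for a large constant $C$. The filter keeps a comparison if the averages of $r_+$ and $r_-$ over these batches both exceed $0.05$, and stops otherwise. By Hoeffding's inequality, for each fixed prefix, either of the following errors has probability at most $e^{-L}$:

- keeping a comparison with $|z|>4$;
- rejecting a prefix of a typical trajectory.

Take a union bound over the $H$ prefixes of a fresh trajectory, and apply Markov's inequality over the stored batches. Except with negligible probability, the filter satisfies property 2, and its loss is at most the right side of (12) plus a negligible term.

**Step 5: confidence.** Repeat the entire construction $L$ times independently. Except with negligible probability, every resulting filter satisfies property 2 and at least one has loss $O(dL/n)$. Choose the pair with the smallest empirical loss on $n$ further trajectories. The multiplicative Chernoff bound shows that its true loss is $O(dL/n)$, again except with negligible probability. We have used $O(L^2n)$ trajectories. ∎

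### B.2 Proof of Lemma 4.2

**Part (a).** The mass of $p_z$ outside $[-m,m)$ is at most $2e^{-9b^2c/2}$. Its density on $[0,1)$ is at least $(2\pi c)^{-1/2}e^{-2b^2c}$. For $b\ge1$ and $c\ge4$, the ratio of these quantities is at most $e^{-c}$.

**Part (b).** Smoothing gives a Gaussian with mean $(c-1)z$ and variance $c-1$. For the exchange, the joint density of $(\zeta,y)$ is proportional to $h(\zeta)e^{z(\zeta+y)}$. The operation resamples this pair conditionally on $\zeta+y$, so it preserves the pair's law.

**Part (c).** By data processing, it suffices to prove contraction after the reset. Let $p$ be the image of $p_z$ under the reset. Then $p_z\le p\le2p_z$ on $[-m,m)$. Consider an input law $fp$. Its divergence from $p$ is $\operatorname{Ent}_pf$, where
$$\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef.$$
By the chain rule, a channel lowers this divergence by $\mathbb E\operatorname{Ent}_p(f\mid\text{output})$.

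Write $\zeta=k+r$, with $k$ an integer and $r\in[0,1)$. We show that smoothing removes entropy from $r$, and exchange removes entropy from $k$.

*An entropy inequality.* Let $w$ be the distribution on $\{-m,\dots,m-1\}$ with $w(k)\propto\exp(zk-k^2/(2c))$. Since
$$|zr-r^2/(2c)-kr/c|\le6b,$$
the density $p$ is within a factor $e^{O(b)}$ of $p_0=w\otimes\mathrm{Unif}[0,1)$.

For a function $g$ on these integers, put
$$\mathcal E(g)=\sum_{k=-m}^{m-2}\min\{w(k),w(k+1)\}\,(g(k+1)-g(k))^2.$$
Since $w$ is unimodal, Cauchy–Schwarz gives $\min\{w(j),w(k)\}(g(j)-g(k))^2\le2m\,\mathcal E(g)$. Multiplying by $\max\{w(j),w(k)\}$ and summing over $j<k$ yields $\operatorname{Var}_wg\le4m^2\mathcal E(g)$.

Rothaus's lemma states that $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mathbb Eg)^2)+2\operatorname{Var}g$ (Bakry, Gentil and Ledoux, 2014, Lemma 5.1.4). Together with the pointwise bound $(g-\mathbb Eg)^2\le\operatorname{Var}_wg/\min w$, it gives
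$$\operatorname{Ent}_w(g^2)\le\big(2+\log(1/\min w)\big)\operatorname{Var}_wg\lesssim b^4c^3\,\mathcal E(g).$$

Under the product law $p_0$, entropy is subadditive:
$$\operatorname{Ent}f\le\mathbb E\operatorname{Ent}(f\mid k)+\mathbb E\operatorname{Ent}(f\mid r).$$
Each of these three quantities is the infimum of $\mathbb E[f\log(f/a)-f+a]$ over suitably measurable $a>0$. The integrand is nonnegative, so replacing $p_0$ by $p$ changes each quantity by a factor of at most $e^{O(b)}$. With $\mathcal D=\int_0^1\mathcal E\big(\sqrt{f(\cdot+r)}\big)\,dr$, we conclude that
$$\operatorname{Ent}_pf\le e^{O(b)}\big(\mathbb E\operatorname{Ent}_p(f\mid k)+c^3\mathcal D\big).\tag{14}$$

*Smoothing.* The output densities for inputs in one unit interval have a common component of mass at least $2\Pr[\mathcal N(0,1)\ge1/2]>1/2$. Smoothing is therefore a post-processing of the channel that reveals only $k$ with probability $1/2$, and reveals $\zeta$ otherwise. It lowers the divergence by at least $\frac12\mathbb E\operatorname{Ent}_p(f\mid k)$.

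*Exchange.* For a fixed label, the inputs $u$ and $u+1$ share one output. This is $u+1$ if $y=1$, and $u$ if $y=0$. No other input can produce it. Within $[-m,m)$, both transition probabilities are at least $e^{-O(b)}$. Since $\operatorname{Ent}f\ge\operatorname{Var}\sqrt f$, exchange lowers the divergence by at least
$$\mathbb E\operatorname{Var}_p(\sqrt f\mid\text{output})\ge e^{-O(b)}\mathcal D.$$

The output $c'$ records which operation was used. The total decrease is therefore at least
$$\frac\omega2\,\mathbb E\operatorname{Ent}_p(f\mid k)+(1-\omega)e^{-O(b)}\mathcal D.$$
Because $\omega\le c^{-3}$, inequality (14) shows that this is at least $e^{-O(b)}\omega\operatorname{Ent}_pf$. ∎
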